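\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed\par\medskip}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1.}}{\qed\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\mas}{\mathtt{mas}}
\newcommand{\Run}{R^{\mathrm{un}}}
\newcommand{\Rin}{R^{\mathrm{in}}}

\title{\bf Side Observations That Depend on the Loss:\\ From Independence to Acyclicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

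\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with side observations when the set of revealed losses may depend on the loss of the played action, a problem posed by Alon, Cesa-Bianchi, Gentile and Mansour~\cite{ACGM13}. Each of $K$ actions has a known menu of possible observation sets. When the rule that selects from the menus is hidden, we determine the minimax regret, up to logarithmic factors, for every system of menus and every horizon $T$. The independence number no longer controls it. If the possible graphs have no induced acyclic subgraph on more than $m$ nodes, the worst-case regret for large $K$ is $\Theta\bigl(T^{m/(m+1)}(\ln K)^{1/(m+1)}\bigr)$, with universal constants. When the rule is disclosed, a bounded independence number again gives sublinear regret with a logarithmic dependence on $K$. For menus of two sets the optimal rate is then $T^{2/3}$, up to logarithmic factors, for every fixed independence number larger than one.
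\end{abstract}

\section{Introduction}

In each of $T$ rounds a player picks one of $K$ actions and pays a loss set by an adversary. The regret is the amount by which the player's total loss exceeds that of the best single action. The optimal regret has order $\sqrt{T\ln K}$ if all losses are revealed after each round~\cite{FS97}, and order $\sqrt{KT}$ if only the loss paid is revealed~\cite{ACFS02,AB09}. Mannor and Shamir~\cite{MS11} described the cases in between by a graph on the actions, in which an action reveals the losses of its out-neighbors. Alon, Cesa-Bianchi, Gentile and Mansour~\cite{ACGM13} proved that for a directed graph with independence number $\alpha$ the optimal regret at long horizons is $\sqrt{\alpha T}$, up to logarithmic factors. Later work obtained this rate with the graph disclosed only after the prediction~\cite{KNVM14,ACDK15}, and determined the regret of a fixed graph at all horizons~\cite{KC23}.

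The first question left open in~\cite{ACGM13} is what becomes of this theory when the observations depend on the loss of the played action. The algorithms above divide each observed loss by the probability of observing it. That probability now involves what the unplayed actions would have revealed, and hence losses that the player has not seen. One can discard every arc that is not always present, but this may leave only bandit feedback. To our knowledge, no better graph-theoretic guarantee was known.

We give each action a known \emph{menu} of possible observation sets, and let a \emph{rule} select from the menu as a function of the loss. Our main result concerns the uninformed setting, where the player learns the observation system that was in force but not the rule behind it. We characterize the minimax regret, up to logarithmic factors, for every system of menus and every horizon (Theorem~\ref{t:main}). The answer involves independent sets in \emph{intersections} of the possible graphs: at the price of a regret $1/r$ per round, the player can rely on the arcs common to $r$ of them, and on no others.

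This changes the role of the usual parameters. Independence number two is already compatible with linear regret. The maximum size $m$ of an acyclic subgraph, which gave a loose bound in~\cite{ACGM13}, now determines the worst-case \emph{exponent}: the regret is of order
\[
T^{\frac{m}{m+1}}(\ln K)^{\frac{1}{m+1}}
\]
for large $K$, with constants independent of $m$ (Theorem~\ref{t:mas}). For classes of systems closed under deleting actions, the exponents that occur are exactly $1/2$ and the numbers in $[2/3,1]$ (Theorem~\ref{t:spectrum}).

In the informed setting the rule is disclosed, so a player who sees the loss of an action also knows what that action would have revealed. We use this to let the potential observers of a loss agree on which of them reports it. A bounded independence number then suffices for learning with a logarithmic dependence on $K$. For menus of two sets, and in particular for binary losses, we obtain regret $T^{2/3}$ up to logarithmic factors (Theorem~\ref{t:informed}). This is optimal for every fixed independence number larger than one, and the only exponents for such menus are $1/2$, $2/3$ and $1$ (Corollary~\ref{c:tri}). For larger menus we do not determine the optimal informed rate.

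The closest earlier work is by Cohen, Hazan and Koren~\cite{CHK16}, who proved that graphs which are never disclosed can force regret $\sqrt{KT}$ despite a constant independence number. Our uninformed setting amounts to theirs with a known list of possible out-neighborhoods for each action. Our lower bounds there rest on their idea of hiding the best action in just those rounds that give it its advantage. Random graphs drawn independently of the losses are treated in~\cite{EFHC22}. Our games are also partial monitoring games, so the general variational complexity measures of~\cite{LS20,FRSS22} apply to them. Those measures range over all outcomes of a round and do not by themselves say how the regret depends on the graphs. The classification of finite games~\cite{BFPRS14} does not separate our games either, since for fixed $K$ they all have regret of order $\sqrt T$.

Loss-dependent observations are common. A seller who posts a price and makes a sale learns the outcome of all lower prices, while a refusal reveals the outcome of all higher ones. This is a known rule with two-set menus and independence number two. The $T^{2/3}$ rate of posted pricing~\cite{KL03} is therefore a case of Theorem~\ref{t:informed}, which uses neither an order on the actions nor any regularity of the losses. For a hidden rule, consider a firm that is shown the results of all the alternatives it did not choose, except that the reporting party may withhold one figure per round, depending on how the round went. That one missing figure raises the regret from $\sqrt T$ to $T^{2/3}$ when $K$ is large (Corollary~\ref{c:examples}).

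\section{Protocol, menus, and graph parameters}\label{s:prel}

Let $V=\{1,\dots,K\}$, with $K,T\ge2$. A \emph{menu system} $\M$ gives each $i\in V$ a nonempty family $\M_i$ of subsets of $V$, all containing $i$. The player knows $\M$ and $T$. In round $t$ the adversary, who may use the past actions, chooses losses $\ell_{i,t}\in[0,1]$ and a \emph{rule}, that is, maps $\sigma_{i,t}:[0,1]\to\M_i$. The player picks $I_t$ and pays $\ell_{I_t,t}$. The observation system in force is then $\{\sigma_{i,t}(\ell_{I_t,t})\}_{i\in V}$, and the player observes the pairs $(j,\ell_{j,t})$ for $j\in\sigma_{I_t,t}(\ell_{I_t,t})$. Thus action $i$, if played, reveals the set
\[
S_{i,t}=\sigma_{i,t}(\ell_{i,t})~.
\]
Constant maps give the model of~\cite{ACGM13}.

In the \emph{informed} setting the rule is disclosed before the prediction.\footnote{Our algorithm needs it only afterwards.} In the \emph{uninformed} setting only the system in force is disclosed, after the prediction. The regret is
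\[
\max_{k\in V}\ \E\Bigl[\sum_{t=1}^T(\ell_{I_t,t}-\ell_{k,t})\Bigr]~,
\]
and its minimax values in the two settings are $\Rin_T(\M)\le\Run_T(\M)$. We write $\E_t$ for expectation given everything that precedes the draw of $I_t$, and $p(U)=\sum_{j\in U}p_j$.

We identify a directed graph $G$ with its \emph{rows} $G(i)$, each consisting of $i$ and its out-neighbors. Self-loops are ignored in the next two definitions. A set is \emph{independent} if it spans no arc, and \emph{acyclic} if it spans no directed cycle, cycles of length two included. A graph is \emph{admissible} if $G(i)\in\M_i$ for all $i$. We denote by $\alpha(\M)$ and $\mas(\M)$ the largest sizes of an independent set and of an acyclic set in an admissible graph.

Let $\G_r$ be the family of intersections of $r$ admissible graphs, repetitions allowed, and let $\alpha_r$ be the largest size of an independent set in a member of $\G_r$. An arc is \emph{permanent} if all admissible graphs have it, and $\alpha_\infty$ is the independence number of the graph of permanent arcs. Then $\alpha_1=\alpha$, the sequence $\alpha_r$ is nondecreasing, and
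\begin{equation}\label{e:alphar}
\min\{r+1,\alpha_\infty\}\le\alpha_r\le\alpha_\infty~.
\end{equation}
For the left inequality, take at most $r+1$ actions that span no permanent arc, and let each of them use one row to omit each of the others.

Two examples will recur. In the \emph{censoring system} with budget $b\ge1$, the menu $\M_i$ consists of all sets that contain $i$ and omit at most $b$ actions. Here $\mas=\min\{K,b+1\}$ and $\alpha_r=\min\{K,rb+1\}$. In the \emph{threshold system}, $\M_i$ consists of $\{1,\dots,i\}$ and $\{i,\dots,K\}$. Here $\alpha=2$ and $\alpha_2=\mas=K$.

The \emph{restriction} of $\M$ to $U\subseteq V$ has menus $\{S\cap U:S\in\M_i\}$ for $i\in U$. A nonempty class $\Cl$ of systems is \emph{hereditary} if it is closed under restriction to two or more actions. The graph parameters of a class are suprema over its members. In either setting, the \emph{exponent} of $\Cl$ is the infimum of the numbers $\beta$ such that, for some $c$, the minimax regret is at most $c\,T^\beta\ln^c(KT)$ for all $\M\in\Cl$ and all $T$.

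\section{Algorithms that Divide the Observations: The Uninformed Setting}\label{s:un}

All our algorithms keep exponential weights $p_{j,t}\propto\exp\bigl(-\eta\sum_{\tau<t}\hl_{j,\tau}\bigr)$ built on loss estimates $\hl_{j,\tau}\ge0$. As in~\cite{KNVM14}, the estimates are biased only downwards, so the bias need only be small on average over $p_t$.\footnote{Proofs are collected in the appendix.}

\begin{lemma}\label{l:ew}
Suppose that $I_t$ is drawn from $\pi_t$ and that $\E_t[\hl_{j,t}]=\theta_{j,t}\ell_{j,t}$ with $\theta_{j,t}\in[0,1]$. Then the regret is at most
\[
\frac{\ln K}{\eta}+\sum_{t=1}^T\E\Bigl[\tfrac12\|\pi_t-p_t\|_1+\sum_jp_{j,t}(1-\theta_{j,t})+\frac\eta2\sum_jp_{j,t}\hl_{j,t}^{\,2}\Bigr]~.
\]
If the weights are restarted between rounds with new values of $\eta$, the bound holds with the current $\eta$ inside the sum, and with $(\ln K)/\eta$ replaced by its expected total over the runs.
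\end{lemma}

The player cannot compute the probability of observing $j$. It can instead divide the responsibility for $j$ among the actions in advance. A \emph{plan} consists of a distribution $\pi$ on $V$ and shares $w_{ij}$ satisfying $0\le w_{ij}\le2\pi_i/\eta$ and $\sum_iw_{ij}\le1$. It prescribes drawing $I_t$ from $\pi$ and setting
\begin{equation}\label{e:est}
\hl_{j,t}=\frac{w_{I_tj}}{\pi_{I_t}}\,\ell_{j,t}\,\Ind{j\in S_{I_t,t}}~.
\end{equation}
Then $\theta_{j,t}=\sum_iw_{ij}\Ind{j\in S_{i,t}}\le1$, whatever the rule. When $p_t=p$, the conditional expectation of the bracket in Lemma~\ref{l:ew} is at most the \emph{cost}
\begin{equation}\label{e:cost}
\Phi_\eta(p;\pi,w)=\tfrac12\|\pi-p\|_1+\Bigl(1-\sum_i\min_{S\in\M_i}\sum_{j\in S}p_jw_{ij}\Bigr)+\frac\eta2\sum_{i,j}\frac{p_jw_{ij}^2}{\pi_i}~,
\end{equation}
where $0/0=0$. Exp3-PLAN (Algorithm~\ref{a:plan}) minimizes this cost. Optimizing the sampling distribution jointly with the estimator is the method of Lattimore and Szepesv\'ari~\cite{LS20}. Restricting it to the estimators~(\ref{e:est}) gives a convex program whose size is polynomial in $K$ and in the number of sets in the menus.

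\begin{algorithm}[t]
\caption{Exp3-PLAN}\label{a:plan}
\smallskip
Let $\Lambda=48\log_2(6T)\sqrt{2+\ln K}+2\ln K$. Start with $\eta=1$ and $p$ uniform. In round $t$:
\begin{enumerate}\itemsep0pt
\item While $\min_{\pi,w}\Phi_\eta(p;\pi,w)>\Lambda/(\eta T)$, halve $\eta$ and reset $p$ to uniform.
\item Take a plan $(\pi,w)$ of minimum cost and draw $I_t$ from $\pi$.
\item Compute the estimates~(\ref{e:est}), multiply each $p_j$ by $\exp(-\eta\hl_{j,t})$, and normalize.
\end{enumerate}
\end{algorithm}

For a graph $H$ and a set $J$, let $d_H(J)=\max_{i\in V}|H(i)\cap J|$. Define
\begin{equation}\label{e:C}
C_T(\M)=\max_{r\ge1}\ \max_{H\in\G_r}\ \max_{J}\ \min\left\{\frac Tr,\ \sqrt{|J|\,T},\ \Bigl(\frac{|J|\,T^2}{d_H(J)}\Bigr)^{1/3}\right\},
\end{equation}
where $J$ ranges over the nonempty independent sets of $H$.

\begin{theorem}\label{t:main}
For every menu system $\M$ and every horizon $T$,
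\[
\tfrac1{32}\,C_T(\M)\le\Run_T(\M)\le(2\Lambda+4\ln K)\,C_T(\M)=\mathcal O\bigl(C_T(\M)\ln^{3/2}(KT)\bigr)~.
\]
Exp3-PLAN attains the upper bound.
\end{theorem}

To read~(\ref{e:C}), think of a best action in $J$ whose advantage is at most $1/r$ per round. The adversary can conceal such an advantage along every arc missing from $H$. The player may forgo the advantage, look for it by playing the members of $J$, or pay for actions outside $J$ that each see up to $d_H(J)$ members. The ratio $|J|/d_H(J)$ appears in~\cite{CHLZ21} for a fixed graph. For menus of one set, Theorem~\ref{t:main} reduces to a form of the characterization of Koc\'ak and Carpentier~\cite{KC23}.

\begin{corollary}\label{c:examples}
Up to logarithmic factors, $\Run_T(\M)$ equals
\begin{enumerate}\itemsep0pt
\item[(a)] $\sqrt{\alpha_\infty T}$ for every system, once $T\ge\alpha_\infty^3$;
\item[(b)] $\min\{T,\sqrt{KT},b^{1/3}T^{2/3}\}$ for the censoring system;
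\item[(c)] $\min\{T,\sqrt{KT}\}$ for the threshold system.
\end{enumerate}
\end{corollary}

By (c), no useful bound can depend on $\alpha$, $T$ and $\ln K$ alone. A bound on acyclic subgraphs does suffice, and its effect can be determined up to constants.

\begin{theorem}\label{t:mas}
If $\mas(\M)\le m$, then
\[
\Run_T(\M)\le4\,T^{\frac m{m+1}}(\ln K)^{\frac1{m+1}}~.
\]
Conversely, there is a universal $c>0$ such that, whenever $m\ge2$ and $\ln K\le T\le\sqrt K$, some system on $K$ actions with $\mas(\M)\le m$ has
\[
\Run_T(\M)\ge c\,T^{\frac m{m+1}}(\ln K)^{\frac1{m+1}}~.
\]
\end{theorem}

The case $m=1$ is prediction with expert advice. For the upper bound we partition the actions into few cells, each almost entirely visible to all of its members. This resembles the use of good sets in the regularity lemma for stable graphs~\cite{MaS14}. In the lower bound, actions are points of a finite affine space and each row omits a hyperplane.

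The exponents $m/(m+1)$ are not the only ones.

\begin{theorem}\label{t:spectrum}
Let $\Cl$ be hereditary and let $d=\limsup_{r\to\infty}\ln\alpha_r(\Cl)/\ln r$. The uninformed exponent of $\Cl$ is $(d+1)/(d+2)$, read as $1$ when $d=\infty$. The set of exponents that occur is exactly $\{1/2\}\cup[2/3,1]$.
\end{theorem}

\section{Algorithms that Simulate Other Actions: The Informed Setting}\label{s:in}

Knowing the rule does not restore the rate $\sqrt{\alpha T}$. The following example adapts the posted-price lower bound of Kleinberg and Leighton~\cite{KL03}.

\begin{fact}\label{f:thr}
The threshold system has $\Rin_T\ge\frac1{64}\min\{T^{2/3},\sqrt{KT}\}$. This holds with a fixed rule and i.i.d.\ binary loss vectors.
\end{fact}

The rule does help, however. After playing $i$, the player can compute $S_{j,t}$ for every $j\in S_{i,t}$. It can therefore work out, in part, what it would have done after playing $j$.

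A \emph{protocol} for a menu system specifies, for each admissible graph $G$ and each pair $a\ne b$, whether $a$ \emph{claims} $b$. We require that:
\begin{enumerate}\itemsep0pt
\item[(i)] $a$ claims only members of $G(a)$, and its claims are determined by the rows of the members of $G(a)$;
\item[(ii)] no action is claimed twice.
\end{enumerate}
A protocol may use a shared random seed. Its \emph{deficiency} is the maximum, over admissible $G$, of the expected number of unclaimed actions.

We run protocols on samples of actions. A tuple $(j_1,\dots,j_N)\in V^N$ defines a \emph{sampled system} on the slots $1,\dots,N$, in which slot $a$ has the menu of sets $\{b:j_b\in S\}$, $S\in\M_{j_a}$. Its menus are no larger than those of $\M$. Its independence number is at most $\alpha(\M)$, because slots holding the same action are always adjacent. Exp3-CLAIM (Algorithm~\ref{a:claim}) fixes a protocol for each tuple. By (i), it can evaluate the required claim from the observed losses and the rule.

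\begin{algorithm}[t]
\caption{Exp3-CLAIM}\label{a:claim}
\smallskip
Given $N\ge2$, let $\eta=\sqrt{2\ln K/(NT)}$. Start with $p$ uniform. In round $t$:
\begin{enumerate}\itemsep0pt
\item Draw $I_t$ from $p$. Set $\hl_{j,t}=0$ for $j\notin S_{I_t,t}$.
\item For each $j\in S_{I_t,t}$, draw distinct slots $a,b$ uniformly. Put $I_t$ in slot $a$, put $j$ in slot $b$, and fill the other slots independently from $p$. In the graph that the sets $S_{i,t}$ induce on the slots, set
\[
\hl_{j,t}=(N-1)\,\ell_{j,t}\,\Ind{a\text{ claims }b}~.
\]
\item Multiply each $p_j$ by $\exp(-\eta\hl_{j,t})$, and normalize.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{l:claim}
If all the protocols used have deficiency at most $u$, then Exp3-CLAIM has regret at most $\sqrt{2NT\ln K}+uT/N$.
\end{lemma}

The problem is now combinatorial. For menus of two sets, Lemma~\ref{l:two} in the appendix gives a protocol that leaves only $(16\ln N)^{2\alpha}$ of the $N$ slots unclaimed. A pivot splits the other slots into parts that it sees either entirely or not at all. Each part is handled recursively, and the pivot claims whatever is left over in the parts it sees.

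\begin{theorem}\label{t:informed}
Let $\alpha(\M)\le\alpha$. With suitable protocols and a suitable $N$, Exp3-CLAIM gives the following bounds.
\begin{enumerate}\itemsep0pt
\item[(a)] If every menu has at most two sets, then
$\Rin_T(\M)\le3\,\bigl(16\ln(2T)\bigr)^{2\alpha/3}\,T^{2/3}(\ln K)^{1/3}$.
\item[(b)] If every menu has at most $s$ sets, then
$\Rin_T(\M)\le9\alpha\,T\bigl((\ln K)/T\bigr)^{1/(4\alpha s+2)}$.
\item[(c)] For arbitrary menus and every $\varepsilon>0$ we have
$\Rin_T(\M)\le\varepsilon T+\sqrt{2NT\ln K}$, where $N$ depends only on $\alpha$ and $\varepsilon$.
\end{enumerate}
\end{theorem}

In (a) and (b) the algorithm runs in polynomial time. Since the analysis proceeds round by round, (a) also covers binary losses with arbitrary menus: use $\{\sigma_{i,t}(0),\sigma_{i,t}(1)\}$ as the menu of $i$ in round $t$. By Fact~\ref{f:thr}, the exponent in (a) is optimal for every $\alpha\ge2$. If $\alpha=1$, then $\alpha_\infty=1$ by~(\ref{e:alphar}), and the rate is $\sqrt T$.

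\begin{corollary}\label{c:tri}
Let $\Cl$ be a hereditary class whose menus have at most two sets. Its informed exponent is $1/2$ if $\alpha_\infty(\Cl)<\infty$, it is $2/3$ if $\alpha(\Cl)<\alpha_\infty(\Cl)=\infty$, and it is $1$ if $\alpha(\Cl)=\infty$.
\end{corollary}

In the middle case the uninformed exponent is $1$, because $\alpha_2=\alpha_\infty$ for such menus. So the two settings, whose worst-case rates in terms of $\alpha$ agree for loss-independent graphs, are here separated by a power of $T$.

\section{Conclusions and open questions}

When observations depend on the loss through a hidden rule, the regret is governed by how fast independent sets grow as the possible graphs are intersected, and acyclic subgraphs limit that growth. When the rule is known, the independence number still ensures learning, but at a slower rate than $\sqrt T$. We leave the following open.
\begin{enumerate}\itemsep0pt
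\item For menus of three or more sets, the informed bounds of Theorem~\ref{t:informed} do not match Fact~\ref{f:thr}. Is the worst-case exponent still $2/3$ for every fixed $\alpha\ge2$?
\item Can the dependence on $\alpha$ in Theorem~\ref{t:informed}(a) be made polynomial?
\item Is there a graph-theoretic formula, like~(\ref{e:C}), for the informed regret of each individual system?
\end{enumerate}

\appendix
\section{Lemmas and proofs}

\begin{proofof}{Lemma~\ref{l:ew}}
Within one run, the standard analysis of exponential weights with nonnegative losses (see the proof of Theorem~1 in~\cite{ACGM13}) gives, for every $k$ and every realization,
\[
\sum_t\Bigl(\sum_jp_{j,t}\hl_{j,t}-\hl_{k,t}\Bigr)\le\frac{\ln K}\eta+\frac\eta2\sum_t\sum_jp_{j,t}\hl_{j,t}^{\,2}~.
\]
Sum over the runs and take expectations. The claim follows from $\E_t[\hl_{k,t}]\le\ell_{k,t}$ and
\[
\E_t[\ell_{I_t,t}]\le\tfrac12\|\pi_t-p_t\|_1+\sum_jp_{j,t}(1-\theta_{j,t})+\E_t\Bigl[\sum_jp_{j,t}\hl_{j,t}\Bigr]~,
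\]
which holds because the losses lie in $[0,1]$.
\end{proofof}

The next lemma concerns a single graph. It says that if the best exploration still leaves a large variance, then there is a large independent set of which no action sees much.

\begin{lemma}\label{l:graph}
Let $H$ be a graph on $V$, let $p$ be a distribution, let $\eta\in(0,1]$, and put $L=\log_2(6/\eta)$. There is a vector $x\ge0$ such that, with
\[
q_j=\eta+\sum_{i\,:\,j\in H(i)}(p_i+x_i)\qquad\text{and}\qquad Q=\sum_j\frac{p_j}{q_j}~,
\]
we have $\|x\|_1\le\eta Q\le1$, and $H$ has a nonempty independent set $J$ satisfying
\[
|J|\ge\frac Q{16L}\qquad\text{and}\qquad\frac{|J|}{d_H(J)}\ge\frac{\eta\,Q^2}{16L^2(2+\ln K)}~.
\]
\end{lemma}
\begin{proof}
Let $x$ minimize $\|x\|_1+\eta Q$ over $x\ge0$. The first-order conditions are
\begin{equation}\label{e:kkt}
\eta\sum_{j\in H(i)}\frac{p_j}{q_j^2}\le1\qquad\text{for all $i$, with equality if $x_i>0$.}
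\end{equation}
Multiplying by $x_i$ and summing gives $\|x\|_1\le\eta Q$. Also $\eta Q\le1$, since $q_j\ge\eta$.

Hence every $q_j$ lies in $[\eta,3]$, which is covered by at most $L$ intervals $[\theta,2\theta)$ with $\theta\ge\eta$. For one of them, the set $B=\{j:\theta\le q_j<2\theta\}$ satisfies $p(B)/\theta\ge Q/L$. Put $n=p(B)/(4\theta)$, so that $n\ge Q/(4L)$ and $\theta\le1/(4n)$.

Select each $j\in B$ independently with probability $p_j/(4\theta)$, which is below $1/2$ because $p_j\le q_j$. Let $J$ consist of the selected actions that have no other selected in-neighbor. This set is independent. The selection probabilities of the in-neighbors of any $j\in B$ add up to at most $q_j/(4\theta)<1/2$. Therefore $\E|J|\ge n/2$.

Let $Y_i$ count the selected actions in $H(i)$. By~(\ref{e:kkt}) we have $p(H(i)\cap B)\le4\theta^2/\eta$, so $\E Y_i\le\theta/\eta$. As $Y_i$ is a sum of independent indicators,
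\[
\E\,d_H(J)\le\ln\sum_i\E\,e^{Y_i}\le\ln K+(e-1)\frac\theta\eta\le(2+\ln K)\frac\theta\eta\le\frac{2+\ln K}{4n\eta}=:D~.
\]
Thus $|J|-n/4-n\,d_H(J)/(4D)$ has nonnegative expectation, and is nonnegative for some outcome. For that outcome $|J|\ge n/4>0$ and $|J|/d_H(J)\ge n/(4D)=\eta n^2/(2+\ln K)$. It remains to use $n\ge Q/(4L)$.
\end{proof}

Given distributions $\lambda_i$ on the menus $\M_i$, we write $h_{ij}$ for the probability that a set drawn from $\lambda_i$ omits $j$.

\begin{lemma}\label{l:cost}
If $1/\eta>C_T(\M)$, then every distribution $p$ has a plan of cost at most $\Lambda/(\eta T)$.
\end{lemma}
\begin{proof}
Taking $r=|J|=1$ shows $C_T\ge\sqrt T$, so $\eta<1$. If $\eta T<1$, the plan $(p,0)$, which has cost $1$, will do. Otherwise put $r=\lfloor\eta T\rfloor$ and $\varepsilon=(\ln K)/r\le2\ln K/(\eta T)$.

Replace the middle term of~(\ref{e:cost}) by $1-\sum_{i,j}p_jw_{ij}(1-h_{ij})$, and call the result $F(\pi,w;\lambda)$. Then $\Phi_\eta=\max_\lambda F$. The plans form a compact convex set, on which $F$ is convex, and also continuous because $w_{ij}^2/\pi_i\le2w_{ij}/\eta$. Moreover $F$ is affine in $\lambda$. By the minimax theorem, it is enough to find for each fixed $\lambda$ a plan with $F\le\Lambda/(\eta T)$.

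Fix $\lambda$. For each $i$, draw $r$ sets independently from $\lambda_i$. An action $j$ with $h_{ij}\ge\varepsilon$ lies in all of them with probability at most $e^{-r\varepsilon}=1/K$, and there are at most $K-1$ such actions. So there is a graph $H\in\G_r$ with $h_{ij}<\varepsilon$ whenever $j\in H(i)$. Apply Lemma~\ref{l:graph} to $H$ and set
\[
\pi=\frac{p+x}{1+\|x\|_1}~,\qquad w_{ij}=\frac{p_i+x_i}{q_j}\,\Ind{j\in H(i)}~.
\]
Then $w_{ij}\le2\pi_i/q_j$ and $\sum_iw_{ij}=1-\eta/q_j$, so this is a plan. The three terms of $F$ are at most $\|x\|_1$, $\eta Q+\varepsilon$ and $\eta Q$, respectively. Hence $F\le3\eta Q+\varepsilon$.

Since $T/r\ge1/\eta>C_T$, the set $J$ of Lemma~\ref{l:graph} must satisfy $|J|T<\eta^{-2}$ or $|J|T^2/d_H(J)<\eta^{-3}$. The first inequality gives $\eta Q\le16L/(\eta T)$, and the second gives $\eta Q\le4L\sqrt{2+\ln K}/(\eta T)$. As $L\le\log_2(6T)$, in both cases $F\le\Lambda/(\eta T)$.
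\end{proof}

We next prepare the lower bounds. In both settings and for every system,
\begin{equation}\label{e:sqrt}
\text{the minimax regret is at least }\sqrt T/4~.
\end{equation}
Indeed, use a constant rule, give two actions complementary fair bits as losses, and give loss $1$ to the others. The expected regret is at least $\frac12\E|W|$, where $W$ is a sum of $T$ random signs. H\"older's inequality gives $\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge\sqrt{T/3}$.

Let $T_i$ be the number of plays of $i$. We shall compare i.i.d.\ environments $P_0$ and $P_j$, where $j\in J$ and $|J|\ge2$. Let $D_{ij}$ be the relative entropy of the one-round feedback of action $i$ under $P_0$ with respect to that under $P_j$. The chain rule and the inequalities of Pinsker and Jensen give, as in~\cite{ACFS02},
\begin{equation}\label{e:test}
\frac1{|J|}\sum_{j\in J}\sum_i\E_0[T_i]\,D_{ij}\le\frac18\quad\Longrightarrow\quad\frac1{|J|}\sum_{j\in J}\E_j[T_j]\le\frac T{|J|}+\frac T4\le\frac{3T}4~.
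\end{equation}

In the \emph{hidden-graph game}, an oblivious adversary chooses binary losses and admissible graphs $G_t$. The player is told only $G_t(I_t)$ and the losses on that set.

\begin{lemma}\label{l:hidden}
Every lower bound on the regret in the hidden-graph game holds for $\Run_T(\M)$.
\end{lemma}
\begin{proof}
For $\kappa\in(0,1/2)$ use the losses $\ell'_{i,t}=(1-\kappa)\ell_{i,t}+\kappa i/K$, which are distinct for distinct $i$. Let $\sigma_{i,t}$ equal $G_t(i)$ at $\ell'_{i,t}$, and a fixed default member of $\M_i$ elsewhere. The system in force then consists of $G_t(I_t)$ and of defaults, so its disclosure adds no information. The regret changes by at most $2\kappa T$. Let $\kappa\to0$.
\end{proof}

The following coupling extends the one in~\cite{CHK16} to arbitrary menus.

\begin{lemma}\label{l:mask}
Fix $J\subseteq V$, distributions $\lambda_i$ on the menus, and $\varepsilon\in(0,1/2]$. Under $P_0$ let the losses be fair bits on $J$ and $1$ elsewhere, and let row $i$ have law $\lambda_i$, all independently. For every $j\in J$ there is an environment $P_j$ of the hidden-graph game such that:
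\begin{enumerate}\itemsep0pt
\item[(a)] the losses are independent and distributed as under $P_0$, except that the loss of $j$ has mean $(1-\varepsilon)/2$;
\item[(b)] if $h_{ij}\ge\varepsilon$, the feedback of $i$ has the same law as under $P_0$;
\item[(c)] if $h_{ij}<\varepsilon$, row $i$ has law $\lambda_i$ and is independent of the losses, and $D_{ij}\le\varepsilon^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Declare the round \emph{planted} with probability $\varepsilon$. The loss of $j$ is $0$ in a planted round and a fair bit otherwise. The other losses are drawn independently, as under $P_0$.

Suppose $h_{ij}\ge\varepsilon$, and let $\nu_i$ be $\lambda_i$ conditioned on omitting $j$. Draw row $i$ from $\nu_i$ in a planted round, and from $(\lambda_i-\varepsilon\nu_i)/(1-\varepsilon)$ otherwise. The latter is a distribution because $h_{ij}\ge\varepsilon$. The row has law $\lambda_i$. If it contains $j$, the round is not planted, so the loss of $j$ is a fair bit given the row. This proves (b).

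Draw the remaining rows independently from $\lambda_i$. Their feedback differs from $P_0$ only through the bias of one bit, so $D_{ij}\le-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$.
\end{proof}

\begin{proofof}{Theorem~\ref{t:main}}
\emph{Upper bound.} By Lemma~\ref{l:cost}, the algorithm halves $\eta$ only when $1/\eta\le C_T$. So $1/\eta\le2C_T$ throughout, and the values of $1/\eta$ over the runs add up to at most $4C_T$. Every plan played has cost at most $\Lambda/(\eta T)\le2\Lambda C_T/T$. Now apply Lemma~\ref{l:ew}.

\emph{Lower bound.} Fix $r$, $H$ and $J$, and let $v$ be the minimum in~(\ref{e:C}). If $|J|=1$, then $v\le\sqrt T$ and~(\ref{e:sqrt}) applies. Otherwise let $\lambda_i$ be uniform on the $r$ rows whose intersection is $H(i)$, and apply Lemma~\ref{l:mask} with $\varepsilon=v/(4T)\le1/(4r)$. If $j\notin H(i)$, then $h_{ij}\ge1/r$, and so $D_{ij}=0$.

If the player makes at least $v$ plays outside $J$ in expectation under $P_0$, its regret there is at least $v/2$. Suppose it makes fewer. We have $|H(i)\cap J|=1$ for $i\in J$, so
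\[
\frac1{|J|}\sum_{j\in J}\sum_i\E_0[T_i]\,D_{ij}\le\frac{\varepsilon^2\bigl(T+v\,d_H(J)\bigr)}{|J|}=\frac{v^2}{16|J|T}+\frac{v^3d_H(J)}{16|J|T^2}\le\frac18~.
\]
Under $P_j$, every action other than $j$ is worse by at least $\varepsilon/2$ per round. By~(\ref{e:test}), the regret under some $P_j$ is at least $\varepsilon T/8=v/32$. Lemma~\ref{l:hidden} completes the proof.
\end{proofof}

\begin{proofof}{Corollary~\ref{c:examples}}
(a) We always have $C_T\le\sqrt{\alpha_\infty T}$. By~(\ref{e:alphar}) we may take $r=|J|=\alpha_\infty$. The third term in~(\ref{e:C}) is at least $T^{2/3}$. For $T\ge\alpha_\infty^3$, both $T^{2/3}$ and $T/r$ are at least $\sqrt{\alpha_\infty T}$.

For the other two parts, note that the third term can be dropped when $d_H(J)=1$, since it is then a weighted geometric mean of $T$ and $\sqrt{|J|T}$.

(b) Here $|J|\le\min\{K,2rb\}$, and $\min\{T/r,\sqrt{2rbT}\}\le(2b)^{1/3}T^{2/3}$. This gives the upper bound. Conversely, take $r=\lceil(T/b)^{1/3}\rceil$ and any $J$ of size $\min\{K,rb\}$. Every $i\in V$ can omit all of $J\setminus\{i\}$ using $r$ rows, which makes $d_H(J)=1$.

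(c) Take $r=2$ and $J=V$ for the lower bound. The upper bound is immediate from~(\ref{e:C}).
\end{proofof}

Given $p$ and $\delta\in(0,1]$, call a set $U$ \emph{$\delta$-cohesive} if $p(U\setminus S)\le\delta\,p(U)$ for all $i\in U$ and all $S\in\M_i$.

\begin{lemma}\label{l:cohesive}
If $\mas(\M)\le m$, every $W$ with $p(W)>0$ contains a $\delta$-cohesive set $U$ with $p(U)\ge\delta^{m-1}p(W)$.
\end{lemma}
\begin{proof}
Let $U_0=W$. If $U_k$ is not cohesive, choose $i_k\in U_k$ and $S_k\in\M_{i_k}$ such that $U_{k+1}=U_k\setminus S_k$ has mass above $\delta\,p(U_k)$. Suppose that $U_m$ is reached, and pick $i_m\in U_m$. The actions $i_0,\dots,i_m$ are distinct because $i_k\in S_k$. An admissible graph with rows $G(i_k)=S_k$ for $k<m$ has no arc from any of them to a later one. They therefore form an acyclic set of size $m+1$, a contradiction. Hence some $U_k$ with $k\le m-1$ is cohesive.
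\end{proof}

\begin{proofof}{Theorem~\ref{t:mas}}
\emph{Upper bound.} Put $\varepsilon=((\ln K)/T)^{1/(m+1)}$, which we may assume is below $1$, and $\eta=\varepsilon^m$. Then $(\ln K)/\eta=\varepsilon T$. By Lemma~\ref{l:ew} it suffices to find, for every $p$, a plan of cost at most $3\varepsilon$. We take $\pi=p$. If $m=1$, every row is $V$, and $w_{ij}=p_i$ has cost $\varepsilon/2$.

Let $d=m-1\ge1$. We remove cells from $V$ one at a time. Let $\rho_k$ be the mass left after $k$ removals. While $\rho_k>\varepsilon^2$, put $\delta_k=\varepsilon/\sqrt{\rho_k}$ and use Lemma~\ref{l:cohesive} to remove a $\delta_k$-cohesive cell of mass at least $\delta_k^d\rho_k$. Then
\[
\rho_{k+1}^{d/2}\le\rho_k^{d/2}\bigl(1-\delta_k^d\bigr)^{1/2}\le\rho_k^{d/2}-\varepsilon^d/2~,
\]
so there are at most $2\varepsilon^{-d}$ cells. Set $w_{ij}=p_i/p(U)$ when $i$ and $j$ lie in the same cell $U$, and $w_{ij}=0$ otherwise. This is a plan, because every cell has mass at least $\varepsilon^d\sqrt{\rho_k}\ge\eta$.

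Each cell contributes $\eta/2$ to the last term of~(\ref{e:cost}), for a total of at most $\varepsilon$. To the middle term, the cell removed at step $k$ contributes at most
\[
\delta_k(\rho_k-\rho_{k+1})\le2\varepsilon\bigl(\sqrt{\rho_k}-\sqrt{\rho_{k+1}}\bigr)~,
\]
and the final remainder, of mass $\rho\le\varepsilon^2$, contributes $\rho\le\varepsilon\sqrt\rho$. These add up to at most $2\varepsilon$.

\smallskip
\emph{Lower bound.} Put $\theta=(T/\ln K)^{1/(m+1)}\ge1$. We must show that the regret is at least $cT/\theta$. If $K$ is below a universal constant, then so is $T$, and~(\ref{e:sqrt}) suffices. So assume that $K$ is large.

Let $q$ be a power of two in $[64\theta,128\theta)$, let $\varepsilon=1/q$, and let $n=\lceil32\theta^{m-1}\rceil$. Then $n\le q^{m-1}$, and $n\le33T/\ln K\le\sqrt K$. Split $V$ into $n$ groups of size at least $k=\lfloor\sqrt K\rfloor$, and give the groups distinct points of $\F_q^{m-1}$. Let $z_i$ be the point of the group of $i$. The menu of $i$ consists of the sets
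\[
\bigl\{j:\langle a,z_j-z_i\rangle\ne1\bigr\}~,\qquad a\in\F_q^{m-1}~.
\]
An acyclic set can be ordered so that no member has an arc to a later one. For each member there is then an affine function that vanishes at all later points but not at its own. So the points are affinely independent, and $\mas(\M)\le m$.

Let $\lambda_i$ correspond to a uniform $a$. Then $h_{ij}=\varepsilon$ across groups and $h_{ij}=0$ within a group. Apply Lemma~\ref{l:mask} with $J=V$. To gain the factor $\ln K$ we compare $P_0$ with a mixture over one group, as in~\cite{CHZ23}. Let $T_g$ count the plays in group $g$, and choose $g$ with $\E_0[T_g]\le T/n$. Put $s=\lceil16T/n\rceil$, so that $P_0(T_g\ge s)\le1/16$.

Stop the game after the $s$-th play in $g$, or at time $T$ if that comes first. For $j\in g$, the likelihood ratio of the stopped history under $P_j$ with respect to $P_0$ is
\[
Z_j=\prod_{t\,:\,I_t\in g}\bigl(1+\varepsilon(1-2\ell_{j,t})\bigr)~,
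\]
a product of at most $s$ factors. Under $P_0$ the losses are independent fair bits. By optional stopping, $\E_0[Z_jZ_{j'}]=1$ for $j\ne j'$, and $\E_0[Z_j^2]\le(1+\varepsilon^2)^s$. Since $T=\theta^{m+1}\ln K$,
\[
\varepsilon^2s\le\frac{1+\frac12\theta^2\ln K}{(64\theta)^2}\le\ln k~.
\]
Hence the average $Z$ of the $Z_j$ over $j\in g$ satisfies $\E_0[Z^2]\le2$. By Cauchy--Schwarz, the event $T_g\ge s$ has probability at most $\sqrt{2/16}<1/2$ under the uniform mixture of the $P_j$, $j\in g$. Outside this event, $T_g<16T/n\le T/2$. So for some $j$ the regret under $P_j$ is at least
\[
\frac\varepsilon2\cdot\frac T2\cdot\frac12\ge\frac T{1024\,\theta}~.
\]
Lemma~\ref{l:hidden} completes the proof.
\end{proofof}

\begin{proofof}{Theorem~\ref{t:spectrum}}
If $d<d'<\infty$, then $\alpha_r(\Cl)=\mathcal O(r^{d'})$, and so
\[
C_T\le\max_r\min\bigl\{T/r,\sqrt{\alpha_rT}\bigr\}=\mathcal O\bigl(T^{(d'+1)/(d'+2)}\bigr)~.
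\]
If $0<d'<d$, then $\alpha_r(\Cl)\ge r^{d'}$ for infinitely many $r$. For such an $r\ge2$, restrict a system of $\Cl$ to $K=\lceil r^{d'}\rceil$ actions that are independent in a member of $\G_r$, and let $T=r^2K$. Taking for $J$ all these actions gives $d_H(J)=1$ and $C_T\ge T/r\ge T^{(d'+1)/(d'+2)}$, with $K\le T$. The formula for the exponent now follows from Theorem~\ref{t:main}, from~(\ref{e:sqrt}), and from the trivial upper bound $T$.

By~(\ref{e:alphar}), we have $d=0$ if $\alpha_\infty(\Cl)<\infty$, and $d\ge1$ otherwise. Full information gives $d=0$, and bandit feedback gives $d=\infty$. It remains to realize each real $d\ge1$.

For a large integer $q$ take $K=\lceil q^d\rceil$ actions. Color the ordered pairs $(i,j)$, $i\ne j$, independently and uniformly with $q$ colors. The menu of $i$ has one set per color, which omits the $j$ for which $(i,j)$ has that color. Then $\alpha_q=K$.

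If a set is independent in a member of $\G_r$, each of its elements uses at most $r$ colors towards the others. Let $k_0=\lceil2d+4\rceil$, let $r\le q/e$, and let $k=3r+k_0+1$. A union bound gives
\[
\Pr(\alpha_r\ge k)\le\Bigl[K\binom qr\Bigl(\frac rq\Bigr)^{k-1}\Bigr]^k\le\Bigl[K\Bigl(\frac rq\Bigr)^{r+k_0}\Bigr]^k~,
\]
where we used $\binom qr\le(eq/r)^r\le(q/r)^{2r}$. Treating $r\le\sqrt q$ and $r>\sqrt q$ separately, we get $(r/q)^{r+k_0}\le\max\{q^{-k_0/2},e^{-\sqrt q}\}$. For large $q$ the probability above is therefore at most $2q^{-2}$. So some coloring has $\alpha_r\le3r+k_0$ for all $r\le q/e$. For $r>q/e$ we have $\alpha_r\le K\le2(er)^d$.

Take one such system for each large $q$, together with all restrictions. This class is hereditary, and it has $\alpha_r=\Theta(r^d)$.
\end{proofof}

\begin{proofof}{Fact~\ref{f:thr}}
Let action $i$ reveal $\{1,\dots,i\}$ when its loss is $1$, and $\{i,\dots,K\}$ otherwise. Put $n=\min\{K,\lceil T^{1/3}\rceil\}\ge2$. Splitting $V$ into $n$ intervals, with equal losses inside each interval, reduces the game to the one with $n$ actions.

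For $0\le v\le n$, let $y^v\in\{0,1\}^n$ have ones in exactly its first $v$ coordinates. The law $P_0$ puts mass $1/4$ on each of $y^0$ and $y^n$. In addition, for every $v$, it puts mass $1/(4n+4)$ on each of $y^v$ and its complement. Every loss has mean $1/2$. Let $\varepsilon=\frac18\min\{1/n,\sqrt{n/T}\}$, which is at most $1/(4n+4)$. Obtain $P_j$ by moving mass $\varepsilon$ from $y^j$ to $y^{j-1}$. This lowers the mean loss of $j$ by $\varepsilon$ and changes no other mean.

An action $i\ne j$ receives the same feedback from $y^j$ and $y^{j-1}$, so $D_{ij}=0$. For $i=j$, mass $\varepsilon$ moves between two outcomes, namely those produced by $y^n$ and by $y^0$. Both have probability at least $1/4$ under $P_j$. Bounding relative entropy by the $\chi^2$ divergence gives $D_{jj}\le8\varepsilon^2$. Since $8\varepsilon^2T/n\le1/8$, (\ref{e:test}) shows that the regret under some $P_j$ is at least
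\[
\frac{\varepsilon T}4=\frac1{32}\min\Bigl\{\frac Tn,\sqrt{nT}\Bigr\}\ge\frac1{64}\min\bigl\{T^{2/3},\sqrt{KT}\bigr\}~.
\]
\end{proofof}

\begin{proofof}{Lemma~\ref{l:claim}}
Fix a round, and let $\Pr$ refer to a tuple of $N$ independent draws from $p_t$ and to the seed of its protocol. By property (i), the formula in Step~2 would give $0$ for an unobserved $j$, so we may use it for all $j$. Since $I_t$ is itself drawn from $p_t$, we have $\E_t[\hl_{j,t}]=\theta_{j,t}\ell_{j,t}$ with
\[
\theta_{j,t}=\frac1N\sum_b\sum_{a\ne b}\Pr(a\text{ claims }b\mid j_b=j)=\frac1N\sum_b\Pr(b\text{ is claimed}\mid j_b=j)\le1~.
\]
The second equality is property (ii). It follows that $\sum_jp_{j,t}(1-\theta_{j,t})$ is the expected fraction of unclaimed slots, which is at most $u/N$. Finally, $\hl_{j,t}\le N$ gives $\E_t[\hl_{j,t}^{\,2}]\le N$. Lemma~\ref{l:ew} bounds the regret by $(\ln K)/\eta+\eta NT/2+uT/N$.
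\end{proofof}

In the next three lemmas, $\M$ is a system on $N\ge2$ actions with $\alpha(\M)\le\alpha$. The first two use a common construction.

\paragraph{Pivots.} Every nonempty set $U$ of actions contains a \emph{pivot}, that is, an action $v$ with
\begin{equation}\label{e:pivot}
|S\cap U|\ge\frac{|U|}{2\alpha}\qquad\text{for all }S\in\M_v~.
\end{equation}
To see this, give each member of $U$ the row that meets $U$ least, and let $\bar d$ be the average outdegree of the graph induced on $U$, without loops. Tur\'an's theorem~\cite{AS04} says that an undirected graph with $n$ nodes and average degree $\Delta$ has an independent set of size at least $n/(1+\Delta)$. Hence $\alpha\ge|U|/(1+2\bar d)$, so $1+\bar d\ge|U|/(2\alpha)$. A member of largest outdegree is a pivot.

\paragraph{The recursive protocol.} We define a protocol $\Pi(U)$ in which members of $U$ claim members of $U$, using only rows of members of $U$. For empty $U$ there is nothing to do. Otherwise fix a pivot $v$, and fix a partition of $U\setminus\{v\}$ such that every $S\in\M_v$ either contains or avoids each part. Neither choice depends on the graph $G$. Run $\Pi(Y)$ on each part $Y$. In addition, for each part $Y\subseteq G(v)$, let $v$ claim the members that $\Pi(Y)$ leaves unclaimed. The pivot can identify them, because it knows the rows of all members of $Y$. Properties (i) and (ii) follow by induction. The actions left unclaimed are $v$ and those left unclaimed in the parts that $G(v)$ avoids. By~(\ref{e:pivot}), these parts have total size at most $(1-\frac1{2\alpha})|U|$.

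\begin{lemma}\label{l:two}
If every menu has at most two sets, there is a protocol of deficiency at most $(16\ln N)^{2\alpha}$.
\end{lemma}
\begin{proof}
Write $\M_a=\{G^0(a),G^1(a)\}$, where the two sets may coincide. This defines two admissible graphs $G^0$ and $G^1$.

We first dispose of permanent arcs. It is folklore that every directed graph has an independent set which, together with its out-neighbors, covers at least half of the nodes. Indeed, repeatedly pick a node whose outdegree in the remaining graph is at least its indegree, and delete it with all its neighbors. Apply this to the graph of permanent arcs, then to the uncovered actions, and so on. We obtain at most $1+\log_2N$ disjoint sets, none spanning a permanent arc, such that every other action has a permanent in-neighbor. Let a fixed such in-neighbor always claim that action.

On each of these sets we run $\Pi$, with the following partitions. Given $U$ and its pivot $v$, let $X_c=(G^c(v)\cap U)\setminus\{v\}$ for $c=0,1$. These are disjoint, since $U$ spans no permanent arc. For the same reason, each remaining $a\in U\setminus\{v\}$ has $v\notin G^c(a)$ for some $c$. Put $a$ in the part $Z_c$ for one such $c$. Then no member of $Z_c$ is adjacent to $v$ in $G^c$.

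Every action of the set is the pivot of exactly one node of the recursion tree. Fix an admissible $G$, and consider the path from the root to the node of an unclaimed action. Each step enters a part that the row of the current pivot avoids, so the path has at most $D=\lfloor2\alpha\ln N\rfloor$ steps. That row contains $X_0$ or $X_1$, so at most one nonempty $X$-part is available at each step. The path is thus determined by its length and by the positions of its steps into $Z_0$ and into $Z_1$.

The pivots at which the path enters $Z_c$, together with the unclaimed action itself, are independent in $G^c$. So there are at most $\alpha-1$ steps into $Z_c$, for each $c$. We have $\sum_{k<\alpha}\binom Dk\le(4e\ln N)^{\alpha-1}$. This is trivial for $\alpha=1$, and otherwise follows from the bound $(eD/(\alpha-1))^{\alpha-1}$. The deficiency is therefore at most
\[
(1+\log_2N)(1+2\alpha\ln N)(4e\ln N)^{2\alpha-2}\le12\alpha\cdot11^{2\alpha-2}(\ln N)^{2\alpha}\le(16\ln N)^{2\alpha}~.
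\]
\end{proof}

\begin{lemma}\label{l:many}
If every menu has at most $s$ sets, there is a protocol of deficiency at most $6\alpha N^{1-\kappa}$, where $\kappa=1/(4\alpha s)$.
\end{lemma}
\begin{proof}
Run $\Pi$ on all the actions, partitioning $U\setminus\{v\}$ by membership in the sets of $\M_v$. There are at most $2^s$ parts. We prove the bound by induction on $n=|U|$. Let $n_1,n_2,\dots$ be the sizes of the parts that $G(v)$ avoids. By concavity, and since $\kappa\le1/4$,
\[
\sum_kn_k^{1-\kappa}\le2^{s\kappa}\Bigl(\bigl(1-\tfrac1{2\alpha}\bigr)n\Bigr)^{1-\kappa}\le n^{1-\kappa}\exp\Bigl(\frac{\ln2}{4\alpha}-\frac3{8\alpha}\Bigr)\le n^{1-\kappa}e^{-1/(5\alpha)}\le n^{1-\kappa}\Bigl(1-\frac1{6\alpha}\Bigr).
\]
So at most $1+6\alpha n^{1-\kappa}-n^{1-\kappa}\le6\alpha n^{1-\kappa}$ members of $U$ are unclaimed.
\end{proof}

\begin{lemma}\label{l:ramsey}
For every $\varepsilon>0$ there is $N=N(\alpha,\varepsilon)$ such that, whatever the menus, there is a protocol of deficiency at most $\varepsilon N$.
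\end{lemma}
\begin{proof}
Every set $A$ of $\alpha+1$ actions has a member $v$ all of whose possible rows meet $A\setminus\{v\}$, since otherwise $A$ would be independent in an admissible graph. Color $A$ by the rank in $A$ of one such member. By Ramsey's theorem~\cite{Ra30}, for every $M$ there is $N_0=N_0(\alpha,M)$ such that any $N_0$ actions contain a set $W$ of size $M$ whose $(\alpha+1)$-subsets all have one color.

Let $v\in W$ and $S\in\M_v$. Then $S$ omits fewer than $\alpha$ members of $W$ below $v$, or fewer than $\alpha$ members above $v$. Otherwise we could choose $\alpha$ omitted members so that $v$ has, among them, the rank given by the color, which is a contradiction.

Greedily cover all but fewer than $N_0$ actions by disjoint such sets. Split each of them uniformly at random into blocks of size $k$, where $k$ divides $M$. Given $G$, call an action \emph{left} if its row contains all smaller members of its block. Call it \emph{right} if it is not left and its row contains all larger members. By the previous paragraph, a covered action is neither left nor right with probability at most $\alpha k/M$.

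Let each left action claim the nearest smaller left action of its block, and each right action the nearest larger right action, if there is one. Properties (i) and (ii) hold. In each block at most one left and one right action are unclaimed. The deficiency is thus at most $N_0+N(\alpha k/M+2/k)$. Choose $k$, then $M$, then $N$, large enough.
\end{proof}

\begin{proofof}{Theorem~\ref{t:informed}}
We apply Lemma~\ref{l:claim}, using the protocols above on the sampled systems.

(a) Put $u=(16\ln(2T))^{2\alpha}$ and $B=(uT^2\ln K)^{1/3}$. We may assume $B<T$, that is, $u\ln K<T$. Then $N_*=(u^2T/\ln K)^{1/3}$ satisfies $2\le u<N_*<2T$. Take $N=\lceil N_*\rceil\le2T$. By Lemma~\ref{l:two}, the regret is at most $\sqrt{4N_*T\ln K}+uT/N_*=3B$.

(b) We may assume $y=T/\ln K>1$. With $\kappa$ as in Lemma~\ref{l:many}, take $N=\lceil y^{1/(1+2\kappa)}\rceil$. The regret is at most $(2+6\alpha)\,Ty^{-\kappa/(1+2\kappa)}$, and $\kappa/(1+2\kappa)=1/(4\alpha s+2)$.

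(c) Use Lemma~\ref{l:ramsey}.
\end{proofof}

\begin{proofof}{Corollary~\ref{c:tri}}
If $\alpha_\infty(\Cl)<\infty$, combine $C_T\le\sqrt{\alpha_\infty T}$ with Theorem~\ref{t:main} and~(\ref{e:sqrt}).

If $\alpha(\Cl)=\infty$, restrict a system to $T$ actions that are independent in an admissible graph. A constant rule then gives bandit feedback with $K=T$, and the regret is $\Omega(T)$ by the lower bound $\Omega(\min\{T,\sqrt{KT}\})$ of~\cite{ACFS02}.

In the middle case, Theorem~\ref{t:informed}(a) gives the upper bound. For the lower bound, take a system of $\Cl$ with a very large set spanning no permanent arc, and define $G^0,G^1$ as in Lemma~\ref{l:two}. Color each pair $a<b$ of this set by recording which of the arcs $(a,b)$ and $(b,a)$ lie in $G^0$ and which lie in $G^1$. Ramsey's theorem gives a monochromatic subset of any prescribed size $K>\alpha(\Cl)$. On this subset, each of the two graphs has at least one of the two directions, because $K>\alpha(\Cl)$. No direction occurs in both, because no arc is permanent. So one graph has exactly the upward arcs and the other exactly the downward arcs. The restriction is the threshold system, and Fact~\ref{f:thr} with $K=T$ completes the proof.
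\end{proofof}

\begin{thebibliography}{99}

\bibitem{ACDK15}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren.
Online learning with feedback graphs: Beyond bandits. In {\em COLT}, 2015.

\bibitem{ACGM13}
N.~Alon, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour.
From bandits to experts: A tale of domination and independence. In {\em NIPS}, 2013.

\bibitem{AS04}
N.~Alon and J.~H. Spencer.
{\em The Probabilistic Method}. Wiley, 2004.

\bibitem{AB09}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits. In {\em COLT}, 2009.

\bibitem{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem. {\em SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{BFPRS14}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari.
Partial monitoring---classification, regret bounds, and algorithms. {\em Mathematics of Operations Research}, 39(4):967--997, 2014.

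\bibitem{CHZ23}
H.~Chen, Y.~He, and C.~Zhang.
On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

\bibitem{CHLZ21}
H.~Chen, Z.~Huang, S.~Li, and C.~Zhang.
Understanding bandits with graph feedback. In {\em NeurIPS}, 2021.

\bibitem{CHK16}
A.~Cohen, T.~Hazan, and T.~Koren.
Online learning with feedback graphs without the graphs. In {\em ICML}, 2016.

\bibitem{EFHC22}
E.~Esposito, F.~Fusco, D.~van der Hoeven, and N.~Cesa-Bianchi.
Learning on the edge: Online learning with stochastic feedback graphs. In {\em NeurIPS}, 2022.

\bibitem{FRSS22}
D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan.
On the complexity of adversarial decision making. In {\em NeurIPS}, 2022.

\bibitem{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting. {\em Journal of Computer and System Sciences}, 55(1):119--139, 1997.

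\bibitem{KL03}
R.~Kleinberg and T.~Leighton.
The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In {\em FOCS}, 2003.

\bibitem{KC23}
T.~Koc\'ak and A.~Carpentier.
Online learning with feedback graphs: The true shape of regret. In {\em ICML}, 2023.

\bibitem{KNVM14}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos.
Efficient learning by implicit exploration in bandit problems with side observations. In {\em NIPS}, 2014.

\bibitem{LS20}
T.~Lattimore and C.~Szepesv\'ari.
Exploration by optimisation in partial monitoring. In {\em COLT}, 2020.

\bibitem{MaS14}
M.~Malliaris and S.~Shelah.
Regularity lemmas for stable graphs. {\em Transactions of the American Mathematical Society}, 366(3):1551--1585, 2014.

\bibitem{MS11}
S.~Mannor and O.~Shamir.
From bandits to experts: On the value of side-observations. In {\em NIPS}, 2011.

\bibitem{Ra30}
F.~P. Ramsey.
On a problem of formal logic. {\em Proceedings of the London Mathematical Society}, 30:264--286, 1930.

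\end{thebibliography}
\end{document}
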